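# Random features kernels depend on exactly 2ℓ+2 moments of the weights at sample size p^ℓ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected random features kernel matrix $\{\mathbb E_w[\sigma(w^\top x_i)\sigma(w^\top x_j)]\}_{i,j=1}^n$ for Gaussian mixture data in $\mathbb R^p$ and a vector $w$ with standardized i.i.d. entries. Tiomoko Ali, Liao and Couillet stated that, for $n\asymp p$, its spectral equivalent does not depend on the law of $w$. We show that this is false in general, and we determine the dependence at every polynomial sample size. For $n=O(p^\ell)$ we give an explicit operator-norm equivalent, assuming $2\ell+2$ finite moments and only a growth bound on $\sigma$. For $n\asymp p^\ell$, two weight laws are interchangeable exactly when their first $2\ell+2$ moments agree. For $n\asymp p$, the missing term has finite rank, and with five moments the corrected equivalent holds at the optimal rate $\sqrt{\log p/p}$. We also find the sparsity threshold for ternary weights, and we construct ternary features that are lossless for every mixture in the model.

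## 1 Introduction

Random features (Rahimi & Recht, 2008) replace a kernel of the form
$$\kappa(x,y)=\mathbb E_w[\sigma(w^\top x)\sigma(w^\top y)]$$
by an average over independent draws of $w$. The features are much cheaper when $w$ and $\sigma$ take few values. It is therefore useful to know which properties of $w$ and $\sigma$ affect the matrices
$$\Phi=\{\kappa(x_i,x_j)\}_{i,j=1}^n,\qquad K=P\Phi P,\qquad P=I_n-\tfrac1n\mathbf 1\mathbf 1^\top .$$

Theorem 1 of Tiomoko Ali, Liao & Couillet (2022), cited below as [TLC], addresses this question for Gaussian mixtures with $n\asymp p$. It asserts that $\|K-\tilde K\|\to0$ for an explicit $\tilde K$ that is the same for all weight laws with mean zero, variance one and a finite fourth moment. Their ternary random features rest on this assertion.

The argument in [TLC] uses the central limit theorem to replace $(w^\top x_i,w^\top x_j)$ by a Gaussian pair. This can change the entries of $\Phi$ by order $1/p$, and hence the matrix by order one in operator norm. Section 4 gives an example where the stated conclusion fails for this reason. A correct statement needs the entries to precision $o(1/n)$. The case of practical interest is the delicate one, since $w$ is then lattice-valued and $\sigma$ is discontinuous.

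### 1.1 Contributions

1. For every $\ell\ge1$ and $n=O(p^\ell)$, we give an explicit almost sure equivalent of $\Phi$, with no smoothness condition on $\sigma$ or on the weight law (Theorem 1). Each of the first $2\ell+2$ moments matters when $n\asymp p^\ell$, and no other does (Theorem 2).
2. For $n\asymp p$, we identify the term missing from [TLC], determine when it vanishes, and obtain the optimal rate (Theorem 3).
3. We treat ternary weights with as few as $p^\gamma$ nonzero entries, whose fourth moment diverges, and find the threshold at which sparsity changes the kernel (Theorem 4).
4. We construct quantized features that reproduce Gaussian-weight kernels, up to a shift of the spectrum, at any polynomial sample size (Corollary 1).

### 1.2 Related work

**Equivalents of kernel matrices.** Entrywise expansion of kernel matrices goes back to El Karoui (2010) and, for mixtures, to Couillet & Benaych-Georges (2016). Liao & Couillet (2018) obtained $\tilde K$ for Gaussian weights and a list of activations. Gu et al. (2022) extended [TLC] to deep networks. The one-layer case of their theorem needs the same correction. Beyond $n\asymp p$, Pandit et al. (2024) and Kaushik et al. (2025) approximate inner-product kernels, and Cranston et al. (2026) treat finite-width features with Gaussian weights and smooth activations on the XOR mixture. These last three models are rotation invariant, so the effect studied here does not arise in them.

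**Dependence on the weight law.** The closest precedent is Louart, Liao & Couillet (2018, Section 3.3). They computed $\kappa$ exactly for quadratic $\sigma$, found the third and fourth moments in it, and showed that Bernoulli weights can fail on a task that Gaussian weights solve. Theorem 3 extends this phenomenon to general activations. For i.i.d. data and finite width, Benigni & Péché (2022) found outliers that depend on fourth moments, and Guionnet & Piccolo (2025) found new bulk laws for heavy-tailed and very sparse weights.

**Random coefficients and sparse projections.** Klartag & Sodin (2012) showed that random coefficients improve the normal approximation of lattice sums. Bobkov (2020) and Ayvazyan (2023) gave Edgeworth corrections in that setting. We use the same principle, implemented at every order through a Hermite expansion in the data. The ternary law with two thirds of zeros is due to Achlioptas (2003), and randomized Hadamard preconditioning to Ailon & Chazelle (2009). Dao et al. (2017) used Gaussian quadrature to build kernel features.

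### 1.3 Notations and organization of the article

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X^{\circ k}$ for an entrywise power. The operator $\operatorname{diag}$ maps a matrix to its diagonal and a vector to a diagonal matrix. Throughout, $z\sim\mathcal N(0,1)$, $\mathrm{He}_k$ is the monic Hermite polynomial of degree $k$, and
$$\rho_p=\sqrt{\log p/p}.$$
Section 2 sets out the model, Section 3 states the results, Section 4 works out an example, and Section 5 concludes. All proofs are in the appendix.

## 2 System settings

The columns of $X=[x_1,\dots,x_n]$ are independent and belong to a fixed number of classes. Class $\mathcal C_a$ has $n_a$ members, and for $x_i\in\mathcal C_a$,
$$x_i=\mu_a/\sqrt p+z_i,\qquad z_i\sim\mathcal N(0,C_a/p).$$
Put $Z=[z_1,\dots,z_n]$, $C^\circ=\sum_a\frac{n_a}nC_a$, $C_a^\circ=C_a-C^\circ$ and $\tau=\operatorname{tr}C^\circ/p$. Fix integers $\ell\ge1$ and $q\ge2\ell+2$, and let $p\to\infty$.

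**Assumption 1 (Data).** We have $2\le n=O(p^\ell)$, $\|\mu_a\|=O(1)$, $\|C_a\|=O(1)$ and $\operatorname{tr}C_a^\circ=O(\sqrt p)$, and $\tau$ has a limit in $(0,\infty)$.

The *proportional regime* of [TLC] is the case where $\ell=1$ and each $n_a/p$ has a positive limit.

**Assumption 2 (Weights).** The entries of $w$ are i.i.d. with a fixed law $\nu$ of mean zero, variance one and finite $q$-th absolute moment. Its cumulants are denoted $\chi_r$, so that $\chi_3=\mathbb Ew_1^3$ and $\chi_4=\mathbb Ew_1^4-3$.

**Assumption 3 (Activation).** The function $\sigma$ is Borel and $|\sigma(t)|\le C(1+|t|)^{q/2}$. It may depend on $p$, provided $C$ does not.

The exponent $q/2$ cannot be raised, since $\kappa(x,x)$ could then be infinite. The generalized Gaussian moments of a function $f$ are
$$\zeta_k(f)=\tau^{-k/2}\,\mathbb E[\mathrm{He}_k(z)f(\sqrt\tau z)].$$
They equal $\mathbb E f^{(k)}(\sqrt\tau z)$ in the sense of distributions. We abbreviate $\zeta_k=\zeta_k(\sigma)$.

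## 3 Main result

For $x,y\in\mathbb R^p$, define polynomials in two formal variables $u,v$ by
$$Q_2=\tfrac12\sum_{k=1}^p(ux_k+vy_k)^2-\tfrac\tau2(u^2+v^2),\qquad Q_r=\frac{\chi_r}{r!}\sum_{k=1}^p(ux_k+vy_k)^r\quad(r\ge3).$$
Give $Q_r$ the order $\omega_r$, where $\omega_2=1$ and $\omega_{2k+1}=\omega_{2k+2}=2k$ for $k\ge1$. Let $\Lambda$ be the linear functional with $\Lambda(u^kv^l)=\zeta_k\zeta_l$. Set
$$\hat\kappa_\ell(x,y)=\Lambda\Bigg(\sum_{\substack{m_2,\dots,m_{2\ell+2}\ge0\\ \sum_r\omega_rm_r\le2\ell}}\ \prod_r\frac{Q_r^{m_r}}{m_r!}\Bigg),\qquad \lambda_\ell=\zeta_0(\sigma^2)-\sum_{k=0}^{2\ell}\frac{\tau^k\zeta_k^2}{k!}.\tag{1}$$
For example, $\hat\kappa_1=\Lambda(1+Q_2+\frac12Q_2^2+Q_3+Q_4)$. Since $r\le2\omega_r$, the polynomial kernel $\hat\kappa_\ell$ involves only $\chi_3,\dots,\chi_{2\ell+2}$ and $\zeta_0,\dots,\zeta_{4\ell}$.

**Theorem 1 (Equivalent at every polynomial sample size).** *Let Assumptions 1–3 hold, and put $\hat\Phi_\ell=\{\hat\kappa_\ell(x_i,x_j)\}_{i,j=1}^n+\lambda_\ell I_n$. Then, almost surely,*
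$$\|\Phi-\hat\Phi_\ell\|\to0.$$
*If $q\ge2\ell+3$, then $\|\Phi-\hat\Phi_\ell\|=O(\rho_p)$ almost surely.*

The same bounds follow for $K-P\hat\Phi_\ell P$. None of the cumulants in (1) can be dropped, even after centering.

**Theorem 2 (Exact number of moments).** *Let $n\asymp p^\ell$ be even. Let $\nu,\nu'$ satisfy Assumption 2, with centered kernel matrices $K_\nu,K_{\nu'}$.*

1. *If their first $2\ell+2$ moments agree, then $\|K_\nu-K_{\nu'}\|\to0$ almost surely whenever Assumptions 1 and 3 hold.*
2. *Otherwise, let $k\le\ell$ be the largest integer such that their first $2k$ moments agree. For $\sigma=\cos+\sin$ there is a two-class mixture satisfying Assumption 1 for which, almost surely,*
$$\liminf\ p^{k-\ell}\|K_\nu-K_{\nu'}\|>0.$$

We now turn to the proportional regime. Let $J$ be the matrix of class indicators, and put
$$\phi_i=\|z_i\|^2-\mathbb E\|z_i\|^2,\qquad t_a=\operatorname{tr}C_a^\circ/\sqrt p,\qquad T_{ab}=\operatorname{tr}(C_aC_b)/p.$$
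With $d_0=\zeta_0(\sigma^2)-\zeta_0^2-\tau\zeta_1^2$, $d_1=\zeta_1^2$ and $d_2=\zeta_2^2/4$, the matrix proposed in [TLC] is
$$\tilde K=P\Big(d_1X^\top X+d_2\big(\phi+\tfrac{Jt}{\sqrt p}\big)\big(\phi+\tfrac{Jt}{\sqrt p}\big)^\top+\tfrac{2d_2}pJTJ^\top+d_0I_n\Big)P.$$
The statistic it omits is the vector of coordinate variances of each class. Let $L\in\mathbb R^{p\times n}$ have $i$-th column $\operatorname{diag}(C_a^\circ)/p$ for $x_i\in\mathcal C_a$, and define
$$h=\max_a\|\operatorname{diag}C_a^\circ\|,\qquad \Delta=\frac{\chi_3\zeta_1\zeta_2}2\big(PX^\top L+L^\top XP\big)+\chi_4d_2L^\top L.$$

**Theorem 3 (Proportional regime).** *Let Assumptions 1–3 hold in the proportional regime. Almost surely:*

1. *$\|K-\tilde K-\Delta\|\to0$. If $q\ge5$, this norm is $O(\rho_p)$, and that rate cannot be improved in general.*
2. *If the least eigenvalue of $C^\circ$ is bounded away from zero, then*
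$$\|\Delta\|\asymp|\chi_3\zeta_1\zeta_2|\frac h{\sqrt p}+|\chi_4|\,\zeta_2^2\,\frac{h^2}p.$$
*The upper bound holds without this condition.*

Thus the conclusion of [TLC] holds exactly when $\|\Delta\|\to0$. Sufficient conditions are $\chi_3=\chi_4=0$, or $\zeta_2=0$, or $h=o(\sqrt p)$. The synthetic experiments in [TLC] use covariances proportional to the identity. There $h=O(1)$, so the correction is invisible.

Next consider ternary weights, equal to $0$ with probability $\epsilon$ and to $\pm(1-\epsilon)^{-1/2}$ with equal probabilities otherwise. Let $s=(1-\epsilon)p$ be the expected number of nonzero entries. We now allow $\epsilon$ to depend on $p$.

**Theorem 4 (Sparsity threshold).** *Let Assumption 1 hold in the proportional regime, let $\sigma$ be polynomially bounded, and fix $\gamma>0$. For ternary weights with $\max(p^\gamma,h^2)\le s\le p$, almost surely*
$$\|K-\tilde K\|=O\Big(\rho_p+\frac{h^2+\log p}s\Big).$$
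*In the range $p^\gamma\le s\le p/4$, the convergence $\|K-\tilde K\|\to0$ holds for every polynomially bounded $\sigma$ if and only if $h^2/s\to0$.*

These results show how to quantize without loss. Let $\varphi_\tau$ be the $\mathcal N(0,\tau)$ density. When $\zeta_1\ne0$, define $\sigma^{ter}(t)=c\,(1_{t>\theta_+}-1_{t<\theta_-})$, where $\theta_+=\theta_-+1$ and
$$\frac{\theta_-\varphi_\tau(\theta_-)+\theta_+\varphi_\tau(\theta_+)}{\varphi_\tau(\theta_-)+\varphi_\tau(\theta_+)}=\frac{\tau\zeta_2}{\zeta_1},\qquad c=\frac{\zeta_1}{\varphi_\tau(\theta_-)+\varphi_\tau(\theta_+)}.\tag{2}$$

**Corollary 1 (Lossless quantized features).** *Let Assumption 1 hold, and let $K$ come from Gaussian weights and a polynomially bounded $\sigma$. Each construction below has a centered kernel $K'$ with $\|K-K'-\lambda P\|\to0$ almost surely, for a bounded deterministic $\lambda$.*

1. *For any $\ell$: weights drawn from the Gauss–Hermite law with $\ell+2$ atoms, and a suitable step activation with at most $4\ell$ jumps.*
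2. *In the proportional regime with $\liminf|\zeta_1|>0$: the activation $\sigma^{ter}$ and ternary weights with $\epsilon=2/3$.*
3. *Under the conditions of item 2, with $p$ a power of two: the activation $\sigma^{ter}$ and ternary weights with any $s\ge p^\gamma$, applied to the data $\mathsf HDx_i$. Here $\mathsf H$ is the orthogonal Walsh–Hadamard matrix and $D$ is a diagonal matrix of independent random signs.*

A law with $b$ atoms cannot match the first $2b$ Gaussian moments, because the square of some monic polynomial of degree $b$ vanishes on its support. By Theorem 2, $\ell+2$ is therefore the smallest alphabet that can replace Gaussian weights for all activations and mixtures at $n\asymp p^\ell$. Three values are necessary and sufficient at $n\asymp p$, and four at $n\asymp p^2$.

**Computational complexity.** Construction 3 computes $m$ features of one data point with $O(p\log p+mp^\gamma)$ additions and comparisons on average, since the scale factors can be absorbed into the thresholds. A fixed sparsity level costs order $mp$.

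## 4 A worked example

Let $p$ be even and let $e\in\{\pm1\}^p$ sum to zero. Take two classes of equal size, with label vector $y\in\{\pm1\}^n$, zero means and $C_\pm=I_p\pm\frac12\operatorname{diag}(e)$. Then $t=0$, $PJTJ^\top P=yy^\top/4$ and $L=ey^\top/(2p)$. For symmetric weights, Theorem 3 gives, up to $o(1)$ in operator norm,
$$K=P\big(d_1Z^\top Z+d_2\phi\phi^\top+d_0I_n\big)P+d_2\,(\mathbb Ew_1^4-1)\,\frac{yy^\top}{4p}.$$

The factor $\mathbb Ew_1^4-1$ equals $2$ for Gaussian weights, and [TLC] predicts this value for every law. For ternary weights it is $\epsilon/(1-\epsilon)$. The rank-one label term therefore vanishes at $\epsilon=0$, has its Gaussian size at $\epsilon=2/3$, and is $4.5$ times that size at $\epsilon=0.9$.

For $\sigma(t)=t^2$ this can be checked by hand from the identity of Louart et al. (2018),
$$\kappa(x_i,x_j)=\|x_i\|^2\|x_j\|^2+2(x_i^\top x_j)^2+\chi_4\sum_kx_{ik}^2x_{jk}^2.\tag{3}$$
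For $i\ne j$, the last sum has mean $5/(4p)$ within a class and $3/(4p)$ across classes.

## 5 Conclusion

At sample size $n\asymp p^\ell$, the expected random features kernel of a Gaussian mixture depends on the weights through exactly $2\ell+2$ moments. Ternary features are lossless in the proportional regime once the sparsity is tuned or the data are preconditioned. As in [TLC], the results concern the expected kernel and Gaussian mixtures. We do not treat finitely many features or non-Gaussian data.

## A Appendix

The proof of Theorem 1 has two steps. First, the randomness of the data lets us replace $\sigma$ by a trigonometric polynomial (Lemmas 3 and 4). The kernel is then a finite sum of products of characteristic functions, which we expand directly.

### A.1 Conventions and standard tools

All estimates are uniform in the sample indices. We use two notations.

- $U=O_L(b)$ means that $\mathbb E|U|^k\le C_kb^k$ for every $k$.
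- $U=O_{hp}(b)$ means that for every $D$ there is $C$ with $\mathbb P(|U|>Cb)\le Cp^{-D}$.

An $O_{hp}$ bound survives maxima over polynomially many variables and holds almost surely by the Borel–Cantelli lemma. Also, $O_L(b)$ implies $O_{hp}(p^cb)$ for every $c>0$.

**(F1) Gaussian Poincaré inequality and hypercontractivity.** If $F$ is a polynomial of bounded degree in a Gaussian vector with covariance $\Sigma$, then $F-\mathbb EF=O_L\big((\|\Sigma\|\,\mathbb E\|\nabla F\|^2)^{1/2}\big)$.

**(F2) Rosenthal's inequality.** For independent centered $U_i$ and $k\ge2$,
$$\mathbb E\Big|\sum U_i\Big|^k\le C_k\Big[\Big(\sum\mathbb E|U_i|^2\Big)^{k/2}+\sum\mathbb E|U_i|^k\Big].$$
In particular, a sum of $O(p)$ independent $O_L(b)$ variables, centered or not, is $O_{hp}(pb)$.

**(F3) Matrix Chernoff inequality** (Tropp, 2012). Let $u_i\in\mathbb R^d$ be independent, with $\|u_i\|^2\le b$ and $\|\sum\mathbb Eu_iu_i^\top\|\le a$. Then $\mathbb P(\|\sum u_iu_i^\top\|\ge t)\le d(ea/t)^{t/b}$ for $t\ge ea$. For $n,d$ polynomial in $p$, this gives
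$$\|[u_1,\dots,u_n]\|^2=O_{hp}(a+b\log p).$$
It suffices that $\|u_i\|^2=O_{hp}(b)$, because setting long columns to zero decreases their second-moment matrices.

**(F4) Gaussian concentration.** We have $\psi_i:=\|x_i\|^2-\tau=O_{hp}(\rho_p)$. If $n=O(p)$, then $\|X\|=O_{hp}(1)$.

### A.2 Auxiliary results and proofs

**Lemma 1.** *For $i\ne j$, let $A_{ij}=O_L(b)$ be a function of $(x_i,x_j)$. Then*
$$\sum_{i\ne j}(A_{ij}-\mathbb EA_{ij})=O_L(n^{3/2}b),\qquad\Big(\sum_{i\ne j}|A_{ij}|^2\Big)^{1/2}=O_{hp}(p^\ell b).$$

*Proof.* Split the ordered pairs into at most $2n$ matchings. The terms of one matching are independent, so their centered sum is $O_L(\sqrt n\,b)$ by (F2). This proves the first claim. Applying it to $|A_{ij}|^2$ and using $n=O(p^\ell)$ gives the second. ∎

**Lemma 2.** *Fix real $\alpha,\beta$, and let $t=\alpha x_i+\beta x_j$ with $i\ne j$. Then $\|t\|^2-\tau(\alpha^2+\beta^2)=O_L(p^{-1/2})$. For $r\ge3$,*
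$$\sum_kt_k^r=O_L(p^{-\omega_r/2}),\qquad\sum_k|t_k|^r=O_L(p^{1-r/2}).$$
*For even $r$, also $\sum_kt_k^r=O_{hp}(p^{1-r/2})$.*

*Proof.* The vector $t$ is Gaussian, with mean of norm $O(p^{-1/2})$ and covariance of norm $O(1/p)$. Thus $t_k=O_L(p^{-1/2})$, which bounds the absolute sums. By (F1), $\sum_kt_k^r$ differs from its mean by $O_L(p^{(1-r)/2})$.

For $r=2$ the mean is $\tau(\alpha^2+\beta^2)+O(p^{-1/2})$. For even $r$ it is $O(p^{1-r/2})$. For odd $r$ we have $|\mathbb Et_k^r|\le C|\mathbb Et_k|\,p^{(1-r)/2}$ and $\sum_k|\mathbb Et_k|=O(1)$, so the mean is $O(p^{(1-r)/2})$. ∎

Call a pair of Borel functions $(f,g)$ *admissible* if $|f(t)|\le C(1+|t|)^{q_1}$ and $|g(t)|\le C(1+|t|)^{q_2}$, with $q_1,q_2\ge0$ and $q_1+q_2\le q$. Both $(\sigma,\sigma)$ and $(\sigma^2,1)$ are admissible. Write $\kappa^{f,g}(x,y)=\mathbb E_w[f(w^\top x)g(w^\top y)]$.

Fix an even $M\ge q$. We have
$$\zeta_k(e^{\mathrm i\alpha\,\cdot})=(\mathrm i\alpha)^ke^{-\tau\alpha^2/2}.\tag{4}$$
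Solving a Vandermonde system and taking real parts therefore gives a real trigonometric polynomial
$$\bar f(t)=\sum_{\alpha=-3M}^{3M}f_\alpha e^{\mathrm i\alpha t}\quad\text{with}\quad f_\alpha=O(1),\qquad\zeta_k(\bar f)=\zeta_k(f)\quad(k\le3M).$$
For a constant $f$ we take $\bar f=f$. Define $R=1+\|w\|/\sqrt p$ and
$$\delta(w)=\Big|\frac{\|w\|^2}p-1\Big|+\max_a\Big(\frac{|w^\top\mu_a|}{\sqrt p}+\Big|\frac{w^\top C_aw}p-\tau\Big|\Big),$$
$$\mathcal G=\{w:\ \|w\|_\infty\le\sqrt p,\ \delta(w)\le\min(1,\tau/2)\}.$$
With $w'$ an independent copy of $w$, put
$$\varepsilon_1=\mathbb E[\delta^M1_{\mathcal G}]+\mathbb E[R^q1_{\mathcal G^c}],\qquad\varepsilon_2=\max_a\mathbb E\big[|w^\top C_aw'/p|^M1_{\mathcal G}(w)1_{\mathcal G}(w')\big].$$

**Lemma 3 (Replacing the activation).** *For any law of $w$, any admissible $(f,g)$ and $i\ne j$,*
$$\kappa^{f,g}(x_i,x_j)=\kappa^{\bar f,\bar g}(x_i,x_j)+O_L(\varepsilon_1)+B_{ij},\qquad\mathbb EB_{ij}^2\le C\varepsilon_2.$$
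*Both errors are functions of $(x_i,x_j)$, and the constants do not depend on the law.*

*Proof.* We have $\kappa^{f,g}-\kappa^{\bar f,\bar g}=\kappa^{f-\bar f,g}+\kappa^{\bar f,g-\bar g}$. By symmetry, it suffices to show that $\kappa^{f,g}$ has the form of the two errors when $\zeta_k(f)=0$ for all $k\le3M$.

For fixed $w$, the product $f(w^\top x_i)g(w^\top x_j)$ is $O_L(R^q)$. By Minkowski's inequality, $\mathcal G^c$ contributes $O_L(\varepsilon_1)$.

Now let $w\in\mathcal G$ and $x_i\in\mathcal C_a$. Write $w^\top x_i=m+\sqrt v\,z_w$, where $m=w^\top\mu_a/\sqrt p$, $v=w^\top C_aw/p\ge\tau/2$, and $z_w$ is standard normal. Let $F(m,v)=\mathbb Ef(m+\sqrt vz)$. The Hermite expansion in $z_w$ reads
$$f(w^\top x_i)=\sum_{k\ge0}c_k(w)\frac{\mathrm{He}_k(z_w)}{\sqrt{k!}},\qquad c_k(w)=\frac{v^{k/2}}{\sqrt{k!}}\,\partial_m^kF(m,v),\qquad\sum_kc_k(w)^2\le C.$$

*Terms with $k<M$.* The function $F$ is smooth, with each derivative bounded on $\{|m|\le1,\ |v-\tau|\le\tau/2\}$. It satisfies $\partial_vF=\frac12\partial_m^2F$ and $\partial_m^kF(0,\tau)=\zeta_k(f)$. Hence, for $k<M$, all derivatives of $\partial_m^kF$ of order less than $M$ vanish at $(0,\tau)$. Taylor's theorem gives $|c_k(w)|\le C\delta(w)^M$. By Minkowski's inequality, these terms contribute $O_L(\varepsilon_1)$.

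*Terms with $k\ge M$.* Call their contribution $B_{ij}$. For $w,w'\in\mathcal G$, the correlation $\varrho$ of $z_w$ and $z_{w'}$ satisfies $|\varrho|\le\frac2\tau|w^\top C_aw'/p|$. Since $x_i$ and $x_j$ are independent, orthogonality of Hermite polynomials gives
$$\mathbb EB_{ij}^2=\mathbb E_{w,w'}\Big[1_{\mathcal G}(w)1_{\mathcal G}(w')\sum_{k\ge M}c_k(w)c_k(w')\varrho^k\ \mathbb E_{x_j}\big[g(w^\top x_j)g(w'^\top x_j)\big]\Big].$$
By Cauchy–Schwarz, the series is $O(|\varrho|^M)$ and the inner expectation is $O(1)$. ∎

**Lemma 4 (Size of the errors).**

*(a) Under Assumption 2, with $M=2q$, we have $\varepsilon_1=o(p^{1-q/2})$ and $\sum_pp^{q-2}\varepsilon_2<\infty$.*

*(b) For ternary weights with $1\le s\le p$, we have $\varepsilon_1+\varepsilon_2=O(s^{1-M/2})$.*

*Proof.* Put
$$\xi_k=\frac{w_k}{\sqrt p}1_{|w_k|\le\sqrt p},\qquad\pi_p=\mathbb E\min\Big(1,\frac{|w_1|}{\sqrt p}\Big)^M,\qquad\varepsilon_0=\Big(\frac{\mathbb Ew_1^4}p\Big)^{M/2}+p\pi_p.$$
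In case (a), $\mathbb E\xi_k$ and $\mathbb E\xi_k^2-1/p$ are $O(p^{-2})$. Since $M>q$, dominated convergence gives $\pi_p=o(p^{-q/2})$, so $\varepsilon_0=o(p^{1-q/2})$. In case (b), nothing is truncated and $\varepsilon_0\le2s^{1-M/2}$. In both cases $\varepsilon_0$ is bounded.

For deterministic $b$ and $S$ with $\|S\|=O(1)$, (F2) gives
$$\mathbb E|b^\top\xi|^M\le C\Big(\|b\|^Mp^{-M/2}+\pi_p\sum_k|b_k|^M\Big)\le C\varepsilon_0\|b\|^M,\tag{5}$$
$$\mathbb E\Big|\sum_kS_{kk}(\xi_k^2-1/p)\Big|^M\le C\varepsilon_0.$$
In particular $\mathbb E\|\xi\|^M\le C$.

The sum $\sum_{k\ne l}S_{kl}\xi_k\xi_l$ is four times the average, over all subsets $I$, of $\sum_{k\in I,\,l\notin I}S_{kl}\xi_k\xi_l$. Conditioning on $(\xi_l)_{l\notin I}$ and using (5) bounds its $M$-th moment by $C\varepsilon_0$. Since $\operatorname{tr}C_a/p-\tau=O(p^{-1/2})$, we obtain
$$\mathbb E[\delta^M1_{\|w\|_\infty\le\sqrt p}]\le C\varepsilon_0.$$
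On $\mathcal G^c\cap\{\|w\|_\infty\le\sqrt p\}$, $\delta$ is bounded below, so $R^q\le C\delta^M$ there. Also $\varepsilon_2\le C\varepsilon_0$, by (5) with $b=C_aw'/\sqrt p$. This proves (b).

For (a), we must also bound the contribution of $\|w\|_\infty>\sqrt p$ to $\varepsilon_1$. Separating the $k$-th coordinate in $R$ and using independence,
$$\sum_k\mathbb E[R^q1_{|w_k|>\sqrt p}]\le Cp\Big(p^{-q/2}\mathbb E[|w_1|^q1_{|w_1|>\sqrt p}]+\mathbb P(|w_1|>\sqrt p)\,\mathbb ER^q\Big)=o(p^{1-q/2}).$$

Finally, $b=C_aw'/\sqrt p$ has bounded norm for $w'\in\mathcal G$. So (F2) gives
$$\sum_k\mathbb E[|b_k|^M1_{\mathcal G}(w')]\le C\sum_k\mathbb E|b_k|^q\le Cp^{1-q/2}.$$
The first inequality in (5) then yields $\varepsilon_2\le C(p^{-q}+p^{1-q/2}\pi_p)$. Splitting the series at $p=w_1^2$ shows that $\sum_pp^{q/2-1}\pi_p\le C\,\mathbb E|w_1|^q$. This proves (a). ∎

### A.3 Proof of Theorem 1

Take $M=2q$. Define $\hat\kappa_\ell^{f,g}$ as in (1), with $\Lambda(u^kv^l)=\zeta_k(f)\zeta_l(g)$.

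**Step 1: entrywise expansion.** We claim that, for admissible $(f,g)$ and $i\ne j$,
$$\kappa^{f,g}(x_i,x_j)=\hat\kappa_\ell^{f,g}(x_i,x_j)+O_L(\eta_pp^{-\ell})+B_{ij}.\tag{6}$$
Here $B_{ij}$ is as in Lemma 3, and $\eta_p\to0$ is deterministic with $\eta_p\ge p^{-1/2}$. If $q\ge2\ell+3$, we may take $\eta_p=p^{-1/2}$.

By Lemmas 3 and 4, and since $4\ell\le3M$, it suffices to prove (6) for $(\bar f,\bar g)$ with no $B_{ij}$ term. Let $\hat\nu$ be the characteristic function of $\nu$. By independence of the weights and by (4),
$$\kappa^{\bar f,\bar g}(x_i,x_j)=\sum_{\alpha,\beta}f_\alpha g_\beta\prod_k\hat\nu(\alpha x_{ik}+\beta x_{jk}),\qquad\Lambda(F)=\sum_{\alpha,\beta}f_\alpha g_\beta\,e^{-\tau(\alpha^2+\beta^2)/2}F(\mathrm i\alpha,\mathrm i\beta)\tag{7}$$
for every polynomial $F$ of degree at most $3M$.

Fix $\alpha,\beta$ and let $t=\alpha x_i+\beta x_j$. The event $\|t\|_\infty>p^{-1/4}$ has probability $O(pe^{-c\sqrt p})$. The product in (7) is bounded and each $Q_r$ is $O_L(1)$, so this event contributes $O_L(p^{-D})$ for every $D$.

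Near zero,
$$\log\hat\nu(\theta)=-\frac{\theta^2}2+\sum_{r=3}^{2\ell+2}\frac{\chi_r(\mathrm i\theta)^r}{r!}+o(|\theta|^{2\ell+2}),$$
and the remainder is $O(|\theta|^{2\ell+3})$ if $q\ge2\ell+3$. On $\|t\|_\infty\le p^{-1/4}$, Lemma 2 therefore gives
$$\prod_k\hat\nu(t_k)=e^{-\tau(\alpha^2+\beta^2)/2}e^S,\qquad S=\sum_{r=2}^{2\ell+2}Q_r(\mathrm i\alpha,\mathrm i\beta)+O_L(\eta_pp^{-\ell}),$$
with $Q_r(\mathrm i\alpha,\mathrm i\beta)=O_L(p^{-\omega_r/2})$.

Since $|\hat\nu|\le1$, the real part of $S$ is bounded above. Hence
$$\Big|e^S-\sum_{k\le2\ell}\frac{S^k}{k!}\Big|\le C|S|^{2\ell+1}=O_L(p^{-\ell-1/2}).$$
Expand the powers of $S$. Monomials in the $Q_r$ of total order above $2\ell$ are $O_L(p^{-\ell-1/2})$, and terms containing the remainder are $O_L(\eta_pp^{-\ell})$. What is left is the sum in (1). By (7), this proves (6).

**Step 2: off-diagonal entries.** By Lemma 1, the $O_L$ errors in (6) form a matrix of Frobenius norm $O_{hp}(\eta_p)$. By Lemma 4,
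$$\sum_pp^{q-2-2\ell}\,\mathbb E\sum_{i\ne j}B_{ij}^2<\infty.$$
So almost surely $\|B\|_F=o(1)$, and $\|B\|_F=o(p^{-1/2})$ if $q\ge2\ell+3$. Taking $(f,g)=(\sigma,\sigma)$ bounds the off-diagonal part of $\Phi-\hat\Phi_\ell$.

**Step 3: diagonal entries.** For any $j\ne i$ we have $\Phi_{ii}=\kappa^{\sigma^2,1}(x_i,x_j)$. Step 2, applied to $(\sigma^2,1)$, bounds its distance to $\hat\kappa_\ell^{\sigma^2,1}(x_i,x_j)$ uniformly in $i$.

That quantity is a polynomial in $\psi_i$ and the sums $\sum_kx_{ik}^r$, $r\ge3$, with bounded coefficients and constant term $\zeta_0(\sigma^2)$. All its arguments are $O_{hp}(\rho_p)$ by (F4) and Lemma 2. So it equals $\zeta_0(\sigma^2)+O_{hp}(\rho_p)$.

At $x=y=x_i$ we have $Q_2=\tau uv+\frac12\psi_i(u+v)^2$, and the other $Q_r$ have coefficients $O_{hp}(\rho_p)$. Thus
$$\hat\kappa_\ell(x_i,x_i)=\sum_{k\le2\ell}\frac{\tau^k\zeta_k^2}{k!}+O_{hp}(\rho_p).$$
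By the definition of $\lambda_\ell$, the two diagonals agree to the required precision. ∎

### A.4 Proof of Theorem 2

Item 1 follows from Theorem 1.

For item 2, take $e\in\{\pm1\}^p$ with $|\sum_le_l|\le1$. Use two equal classes with label vector $y$, and set
$$C_\pm=I_p\pm\tfrac12\operatorname{diag}(e),\qquad\mu_\pm=\pm\vartheta e/\sqrt p,$$
where $\vartheta\in\{0,1\}$ is chosen below. Then $\tau=1$. Let $D_r$ be the difference of the $r$-th cumulants of $\nu$ and $\nu'$, so that $(D_{2k+1},D_{2k+2})\ne(0,0)$.

Apply (6) at order $k$. That estimate does not involve $n$, and it has no $B_{ij}$ term because $\sigma$ is already trigonometric. At this order $Q_{2k+1}$ and $Q_{2k+2}$ appear in (1) only on their own. Using $\sigma(u)\sigma(v)=\cos(u-v)+\sin(u+v)$, we get for $i\ne j$
$$(\Phi_\nu-\Phi_{\nu'})_{ij}=(-1)^k\mathrm e^{-1}\Big[\frac{D_{2k+1}}{(2k+1)!}\sum_l(x_{il}+x_{jl})^{2k+1}-\frac{D_{2k+2}}{(2k+2)!}\sum_l(x_{il}-x_{jl})^{2k+2}\Big]+O_L(\eta_pp^{-k}).$$

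Within class $\pm$, both $x_{il}+x_{jl}$ and $x_{il}-x_{jl}$ have variance $(2\pm e_l)/p$, and the former has mean $\pm2\vartheta e_l/p$. Across classes, both have variance $2/p$, and the former has mean zero. All means are $O(1/p)$.

By the Gaussian moment formulas, the within-class expectation of the bracket exceeds its across-class expectation by $(c_*+o(1))p^{-k}$, where
$$c_*=\frac{\vartheta D_{2k+1}}{(2k)!!}(3^k-1)-\frac{D_{2k+2}}{(2k+2)!!}\Big(\frac{3^{k+1}+1}2-2^{k+1}\Big).$$
Both $3^k-1$ and the last parenthesis are positive for $k\ge1$. So $c_*\ne0$ for at least one choice of $\vartheta$.

The off-diagonal entries are $O_L(p^{-k})$, so Lemma 1 applies to their sum against $y_iy_j$. The diagonal entries are uniformly $o(1)$ by Step 3 above. Since $Py=y$ and $n/p^k$ is bounded below, almost surely
$$\|K_\nu-K_{\nu'}\|\ge\frac{|y^\top(\Phi_\nu-\Phi_{\nu'})y|}n=\Big(\frac{|c_*|}{2\mathrm e}+o(1)\Big)\frac n{p^k}.\qquad∎$$

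### A.5 Proof of Theorem 3

Let $\Gamma=X^\top X$ and $N=X^{\circ2}$, and write $\operatorname{sym}A=A+A^\top$. Expanding (1) gives, for some vector $a$,
$$\begin{aligned}\hat\Phi_1={}&\operatorname{sym}(a\mathbf 1^\top)+d_1\Gamma+d_2\psi\psi^\top+2d_2\Gamma^{\circ2}+\lambda_1I_n+\tfrac{\chi_3\zeta_1\zeta_2}2\operatorname{sym}(N^\top X)+\chi_4d_2N^\top N\\&+\tfrac{\zeta_1\zeta_3}2\operatorname{sym}(\operatorname{diag}(\psi)\Gamma)+\tfrac{\chi_4\zeta_1\zeta_3}6\operatorname{sym}(X^\top X^{\circ3}).\end{aligned}\tag{8}$$
Centering removes the first term. Below, $\approx$ means equality up to $O_{hp}(\rho_p)$ in operator norm.

**Negligible terms and $\psi$.** By (F2), $\|X^{\circ3}\|_F^2=O_{hp}(1/p)$. With (F4), this shows that the second line of (8) is $\approx0$.

The entries of $\psi$ are independent and $O_L(p^{-1/2})$. Those of $\psi-\phi-Jt/\sqrt p$ are independent and $O_L(1/p)$. Hence $\|\psi\|=O_{hp}(1)$ and $\psi\approx\phi+Jt/\sqrt p$.

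**The matrix $N$.** The vectors $x_i^{\circ2}-\operatorname{diag}(C_a)/p$ are independent. Their squared norms are $O_{hp}(1/p)$ by Lemma 2. Their inner products with a fixed unit vector have mean $O(1/p)$ and, by (F1), variance $O(p^{-2})$. So (F3) gives
$$N\approx L+\operatorname{diag}(C^\circ)\mathbf 1^\top/p.$$
Since $L\mathbf 1=0$, we obtain $NP\approx L$. Note also that $\|L\|\asymp h/\sqrt p=O(1)$.

**The matrix $\Gamma^{\circ2}$.** We show that
$$\Gamma^{\circ2}\approx\tau^2I_n+JTJ^\top/p.\tag{9}$$
The argument combines decoupling with matrix concentration, a method also used by Kaushik et al. (2025).

For $x_i\in\mathcal C_a$, let $Y_i=z_iz_i^\top-C_a/p$. Put $H_{ij}=\operatorname{tr}(Y_iY_j)$ for $i\ne j$, and $H_{ii}=0$. For $x_j\in\mathcal C_b$ with $j\ne i$, we have $x_i^\top x_j=z_i^\top z_j+O_L(1/p)$ and $z_i^\top C_bz_i=T_{ab}+O_L(p^{-1/2})$. Therefore
$$\Gamma_{ij}^2=H_{ij}+T_{ab}/p+O_L(p^{-3/2}).$$
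By Lemma 1 and (F4), it remains to prove $H\approx0$.

For fixed symmetric $S$, (F1) gives $\operatorname{tr}(Y_jS)=O_L(\|S\|_F/p)$. Also $\|Y_i\|_F=O_{hp}(1)$. Conditioning on $z_i$ and using (F2), we get $\sum_jH_{ij}^2=O_{hp}(1/p)$. Thus $\|H\|_F=O_{hp}(1)$, and the Gram matrix of the $Y_j$ has norm $O_{hp}(1)$.

Fix a set $I$ and condition on $(z_j)_{j\notin I}$, assuming that the Gram matrix of these $Y_j$ has bounded norm. The rows of the block $H_{I,I^c}$ are then independent, and for a unit vector $b$,
$$\mathbb E_{z_i}\Big(\sum_{j\notin I}b_jH_{ij}\Big)^2\le Cp^{-2}\Big\|\sum_{j\notin I}b_jY_j\Big\|_F^2\le Cp^{-2}.$$
Applying (F3) conditionally, with rows truncated at squared norm $C/p$, gives $\|H_{I,I^c}\|=O_{hp}(\rho_p)$.

Label the indices by distinct nonzero vectors of $\mathbb F_2^d$, with $2^d\le2n$. Let $I$ be the set on which a uniformly chosen linear form equals one. For $i\ne j$ we have $\mathbb P(i\in I,\,j\notin I)=1/4$. So $H$ is four times an average of at most $2n$ such blocks, padded with zeros. This proves (9).

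Since $\lambda_1+2d_2\tau^2=d_0$, we conclude that $P\hat\Phi_1P\approx\tilde K+\Delta$. Theorem 1 now gives the bounds in item 1.

**Optimality of the rate.** Take Gaussian weights, $\sigma(t)=t^2$, $\mu_a=0$ and $C_a=I_p$. Then $\Delta=0$, and (3) gives $K-\tilde K=2P(\Gamma^{\circ2}-I_n)P$.

By the Berry–Esseen theorem, $\mathbb P(\psi_i\ge\rho_p)\ge p^{-1/3}$ for large $p$. So almost surely, for all large $p$, two distinct indices $i,j$ satisfy $\psi_i,\psi_j\ge\rho_p$. Also $\max_{i\ne j}\Gamma_{ij}^2=o(\rho_p)$. Testing on the normalized difference of the two coordinate vectors gives $\|K-\tilde K\|\ge(4-o(1))\rho_p$.

**Item 2.** Put $c_3=|\chi_3\zeta_1\zeta_2|/2$ and $c_4=|\chi_4|d_2$. The upper bound follows from (F4) and $\|L\|\asymp h/\sqrt p$.

For the lower bound, let $\Pi$ project onto the orthogonal complement of the columns of $J$. Then $\Pi\Delta=\pm c_3\Pi Z^\top L$. Choose $a$ such that $b=\operatorname{diag}C_a^\circ$ has norm $h$. Applying $\Pi\Delta$ to the normalized indicator of $\mathcal C_a$ gives
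$$\|\Delta\|\ge c_3\frac{\sqrt{n_a}}p\|\Pi Z^\top b\|.$$
Now $\|\Pi Z^\top b\|^2=\sum_{a'}(b^\top C_{a'}b/p)\,U_{a'}$, where $U_{a'}$ is chi-square with $n_{a'}-1$ degrees of freedom. Almost surely this is eventually at least $\frac n{2p}b^\top C^\circ b\ge ch^2$.

Hence $\|\Delta\|\ge c\,c_3\|L\|$. Also $\|\Delta\|\ge c_4\|L\|^2-Cc_3\|L\|$. These two inequalities give the lower bound. ∎

### A.6 Proof of Theorem 4

Choose $q\ge4$ so that Assumption 3 holds, and an even $M\ge q$ with $\gamma(M/2-1)\ge6$. By Lemmas 3 and 4(b), replacing $(\sigma,\sigma)$ or $(\sigma^2,1)$ by trigonometric polynomials produces an off-diagonal error with expected squared Frobenius norm $O(p^{-4})$. This error is almost surely $o(p^{-1/2})$. So it suffices to study the products in (7) for fixed $\alpha,\beta$.

**The characteristic function.** Here $\hat\nu(t)=1-\frac sp\big(1-\cos(t\sqrt{p/s})\big)$. The function
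$$\theta\mapsto\tfrac ps\log\big(1-\tfrac sp(1-\cos\theta)\big)$$
is even, analytic and uniformly bounded on the complex unit disc. It thus equals $-\theta^2/2+\sum_{k\ge2}b_k\theta^{2k}$ with $|b_k|\le C$.

Put $\bar X=\sqrt pX$ and fix an integer $k_0\ge2/\gamma$. Outside an event of probability $O(pe^{-cs})$, we have $\|\alpha\bar x_i+\beta\bar x_j\|_\infty\le\sqrt s/2$. Then, with $Q_2=Q_2(\mathrm i\alpha,\mathrm i\beta)$,
$$\prod_l\hat\nu(\alpha x_{il}+\beta x_{jl})=e^{-\tau(\alpha^2+\beta^2)/2}\exp\big(Q_2+\Xi_{ij}+O_L(p^{-2})\big),\tag{10}$$
$$\Xi_{ij}=\sum_{k=2}^{k_0}\frac{b_k}{s^{k-1}}\,\frac1p\sum_l(\alpha\bar x_{il}+\beta\bar x_{jl})^{2k}.$$
All entries of $\Xi$, including the diagonal ones, are $O_{hp}(1/s)$ by Lemma 2. Using (10) with $\beta=0$ for the pair $(\sigma^2,1)$ gives, almost surely and uniformly in $i$,
$$\Phi_{ii}=\zeta_0(\sigma^2)+O(\rho_p+1/s).\tag{11}$$

**The matrix $\Xi$.** It is a combination, with coefficients $O(1/s)$, of boundedly many matrices $p^{-1}(\bar X^{\circ k})^\top\bar X^{\circ l}$ with $k,l\ge0$. Write $\bar X^{\circ k}=m_k\mathbf 1^\top+U_k$, where $m_k$ is the mean of $\bar x^{\circ k}$ in the first class. Then $\|m_k\|=O(\sqrt p)$.

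Put $\bar h=1+h$, so that $\bar h\le2s$. Each coordinate of $\mathbb E\bar x_i^{\circ k}$ is a fixed polynomial in the corresponding entries of $\mu_a$ and $\operatorname{diag}C_a$. Hence each column $u$ of $U_k$ satisfies $\|\mathbb Eu\|=O(\bar h)$. By (F1), $b^\top u=O_L(\bar h\|b\|)$ for fixed $b$, and $\|u\|^2$ is both $O_L(p)$ and $O_{hp}(p)$. By (F3),
$$\|U_k\|^2=O_{hp}\big(p(\bar h^2+\log p)\big).$$

Separate the terms $m_k^\top m_l$ and write $\Xi=\Xi_0\mathbf 1\mathbf 1^\top+\tilde\Xi$, where $\Xi_0=O(1/s)$ is deterministic. Conditioning on one sample gives the first estimate below. The second holds because only the terms $U_k^\top U_l$ survive centering:
$$\tilde\Xi_{ij}=O_L\Big(\frac{\bar h}{s\sqrt p}\Big)\quad(i\ne j),\qquad\|P\tilde\Xi P\|=O_{hp}\Big(\frac{\bar h^2+\log p}s\Big).$$

**Conclusion.** Let $E$ be the matrix with entries $1+Q_2+Q_2^2/2$. Expanding as in Step 1 of Section A.3, the last factor in (10) equals, for $i\ne j$,
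$$E_{ij}+W_{ij}+O_L\Big(p^{-3/2}+\frac{\bar h}{sp}\Big),\qquad W=(e^{\Xi_0}-1)E+e^{\Xi_0}\tilde\Xi.$$
The exceptional event is negligible as before. By Lemma 1, the errors have Frobenius norm $O_{hp}(p^{-1/2}+\bar h/s)$.

The bounds on $\Gamma$, $\psi$ and $\Gamma^{\circ2}$ in Section A.5 give $\|PEP\|=O_{hp}(1)$. Therefore $\|PWP\|=O_{hp}((\bar h^2+\log p)/s)$. Deleting the diagonal of $W$ changes this by $O_{hp}(1/s)$.

By (7), the terms $E_{ij}$ sum over $\alpha,\beta$ to $\hat\kappa_1(x_i,x_j)$ with $\chi_3=\chi_4=0$. By (11), the diagonal of $\Phi$ matches that of the corresponding $\hat\Phi_1$ up to $O(\rho_p+1/s)$. For these cumulants $P\hat\Phi_1P\approx\tilde K$. This proves the bound, and with it the sufficiency of $h^2/s\to0$.

For necessity, suppose that $h^2\ge cs$ along a subsequence, and take $\sigma(t)=t^2$. By (3), $K$ differs from its Gaussian-weight version by exactly $\chi_4PN^\top NP$, where $\chi_4=p/s-3\ge p/(4s)$. Since $NP\approx L$ and $h^2\ge cp^\gamma$, this difference has norm at least $c'h^2/s$ along the subsequence. The Gaussian-weight version is within $O(\rho_p)$ of $\tilde K$, so $\|K-\tilde K\|\not\to0$. ∎

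### A.7 Proof of Corollary 1

Gaussian integration by parts gives, for $k\ge1$,
$$\zeta_k(1_{\cdot>\theta})=\tau^{-(k-1)/2}\,\mathrm{He}_{k-1}(\theta/\sqrt\tau)\,\varphi_\tau(\theta).\tag{12}$$

**Item 1.** The Gauss–Hermite law with $\ell+2$ atoms matches the first $2\ell+3$ Gaussian moments. By (12), the matrix $\{\zeta_k(1_{\cdot>j})\}_{k,j=1}^{4\ell}$ is a Vandermonde matrix up to invertible triangular and diagonal factors, so it has a bounded inverse. We can therefore choose bounded $c_j$ such that $c_0+\sum_{j=1}^{4\ell}c_j1_{t>j}$ has the same $\zeta_0,\dots,\zeta_{4\ell}$ as $\sigma$. The two equivalents in Theorem 1 then differ only in $\lambda_\ell$.

**Item 2.** The left side of the first equation in (2) is continuous in $\theta_-$ and lies in $[\theta_-,\theta_-+1]$. So a bounded solution exists, and $c$ is bounded. By (12), $\sigma^{ter}$ has the same $\zeta_1,\zeta_2$ as $\sigma$. For $\epsilon=2/3$ we have $\chi_3=\chi_4=0$. The two equivalents in Theorem 3 then differ only in $d_0$.

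**Item 3.** Given $D$, the transformed data form a Gaussian mixture satisfying Assumption 1. The matrix $\tilde K$ is unchanged by an orthogonal transformation of the data. Moreover,
$$[\mathsf HDC_a^\circ D\mathsf H^\top]_{kk}=\frac{\operatorname{tr}C_a^\circ}p+\sum_{l\ne l'}\mathsf H_{kl}\mathsf H_{kl'}[C_a^\circ]_{ll'}D_{ll}D_{l'l'}.$$
The sum is centered, with variance at most $2\|C_a^\circ\|_F^2/p^2=O(1/p)$. By hypercontractivity for random signs, each diagonal entry is $O_L(p^{-1/2})$.

The transformed mixture therefore has $h=O_L(1)$, and almost surely $h^2\le p^{\gamma/2}$ for large $p$. Apply Theorem 4 to $K'$, conditionally on $D$, and Theorem 3 to $K$. As in item 2, the two equivalents differ only in $d_0$. ∎
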